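# Minimax Regret with Hidden Transitive Feedback Graphs via Windowed Unlocking

Claude

*Autonomous unpublished manuscript*

## Abstract

Side observations in online learning often come from deduction: the feedback on one action determines what some other actions would have returned. The resulting feedback graph is transitive, but it depends on the unknown outcome and is never shown in full. Cohen, Hazan and Koren (2016) proved that side observations from arbitrary hidden graphs can be worthless against an adversary. Their construction does not cover deduced feedback, including their own example of posted prices. We determine the minimax regret in this case. With $K$ actions, $T$ rounds, independence number $\alpha\ge2$ and total branching $B$, it is

$$\Theta\Big(\min\Big\{T,\ \sqrt{KT},\ \big(\alpha T^2\ln\big(e+K/(\alpha^2T)^{1/3}\big)\big)^{1/3}+B\Big\}\Big),$$

with universal constants. Branching measures how often an action is revealed by several actions that do not reveal one another. The upper bound uses a loss estimator that needs no observation probabilities. We also classify the rates by the shape of the hidden order, both when the learner sees the edges among the observed actions and when it does not.

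## 1 Introduction

A learner often learns more than the loss of the action it took. A seller whose price is accepted knows that every lower price would have been accepted. A predictor whose set misses the label knows that every smaller set would have missed it. Feedback graphs (Mannor & Shamir, 2011) describe such information by an edge $i\to j$ whenever playing arm $i$ reveals the loss of arm $j$. If each graph is disclosed after its round, the minimax regret is $\tilde\Theta(\sqrt{\alpha T})$, where $\alpha$ bounds the independence numbers (Alon et al., 2015).

However, disclosure is often impossible. In pricing, the graph would give away the buyer's value. Cohen et al. (2016) used this example to ask whether regret can still scale with the independence number when the graphs stay hidden. For arbitrary graphs they answered no, by proving the bandit lower bound $\Omega(\sqrt{KT})$ with $\alpha\le9$.

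That answer leaves the motivating case open. Deduction produces transitive graphs, and it tells the learner the edges among the arms it has observed. The counterexample has neither property. Indeed, pricing admits $\tilde O(T^{2/3})$ regret for any number of prices (Kleinberg & Leighton, 2003). To our knowledge, it was unknown whether deduced feedback with small $\alpha$ always gives regret that depends only mildly on $K$.

Recently, Yang, Kim and Park (2026) worked with such a graph in online conformal prediction. They treat thresholds as arms and deduce an outcome-dependent *unlocking set* from each answer. They then update the arms with deliberately biased estimates, normalized by cumulative sampling mass along the threshold order.

In this paper, we develop this idea for arbitrary hidden orders and settle the question for deduced feedback. We weight an unlocked arm according to the sampling mass that lies *between* it and the played arm, which is always visible. The estimator can overweight an arm only when that arm has two incomparable observers. We prove that the resulting cost is unavoidable, and obtain the minimax regret up to constants for all $K$, $T$, $\alpha\ge2$ and $B$. Table 1 shows the consequences for each shape of hidden order.

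**Table 1.** Minimax regret, capped at $T$. Entries marked † hold up to logarithmic factors, and the others up to constants. The first column and the $\sqrt T$ entry in the second follow from earlier work.

| Shape | Graph disclosed | Downstream feedback | Set feedback |
|---|---|---|---|
| Chain | $\sqrt T$ † | $\sqrt T$ † | $\min\{K^{1/4}\sqrt T,\ T^{2/3}\}$ † |
| No fork, width $\alpha\ge2$ | $\sqrt{\alpha T}$ † | $\min\{\sqrt{KT},\ \rho\}$ | $\sqrt{KT}$ |
| Contains a fork | $\sqrt{\alpha T}$ † | $\sqrt{KT}$ | $\sqrt{KT}$ |

Here $\rho=\tilde\Theta(\alpha^{1/3}T^{2/3})$ is defined in Eq. 3. The feedback types are defined in Section 3 and the shapes in Section 5.3.

## 2 Related Work

### 2.1 Online Learning with Feedback Graphs

Mannor & Shamir (2011) introduced the model. Kocák et al. (2014) and Alon et al. (2015) obtained $\tilde O(\sqrt{\alpha T})$ regret for directed graphs, the former through optimistically biased estimates. Eldowa et al. (2023) obtained $O(\sqrt{\alpha T\ln(eK/\alpha)})$ for undirected graphs by tuning the Tsallis entropy, and we borrow their tuning. Chen et al. (2023) proved a matching lower bound for disjoint cliques. Zhang et al. (2026) gave first-order bounds for known directed graphs. These algorithms all use the probability with which an arm is observed, which requires its in-neighborhood.

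### 2.2 Online Learning with Undisclosed Graphs

The lower bound of Cohen et al. (2016) assumes $T\ge K^2$ and uses non-transitive random graphs. They also obtained $\tilde O(\sqrt{\alpha T})$ regret when the losses are i.i.d. and independent of the graphs. Esposito et al. (2022) treated adversarial losses with independently drawn edges. Both positive results exclude the dependence between graph and loss that deduction creates.

Particular outcome-dependent graphs have been handled through their special structure. Kleinberg & Leighton (2003) round prices to a grid, and Yang et al. (2026) use the known order of the thresholds. Okoroafor et al. (2023) estimate an adversarial empirical distribution function from threshold queries placed according to exponential weights. Their choice of resolution by weight is related to our window. We assume no known order and no regularity of the losses.

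## 3 Online Learning with Hidden Feedback Graphs

There are $K\ge2$ arms. In round $t\in[T]$, an adversary chooses losses $\ell_t\in[0,1]^K$ and a directed graph $G_t$ on $[K]$ with all self-loops. The learner sees neither and plays an arm $I_t$. Write

$$N_t(i)=\{j:i\to j\},\qquad O_t(j)=\{i:i\to j\}$$

for the *unlocking set* of $i$ and the *observers* of $j$. We consider two types of feedback.

- **Set feedback.** The learner sees $N_t(I_t)$ and the losses on it. This is the model of Cohen et al. (2016).
- **Downstream feedback.** The learner also sees every edge that leaves an arm reachable from $I_t$.

In a transitive graph, the reachable arms are exactly the unlocked arms. Downstream feedback then says that the learner knows what each unlocked arm would have unlocked.

Write $k\preceq_t i$ if $k$ is reachable from $i$. Write $k\prec_t i$ if, in addition, $i$ is not reachable from $k$. Let $\beta_t(j)\ge1$ be the largest number of observers of $j$ that are pairwise incomparable under $\preceq_t$. The *total branching* of a sequence of graphs is

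$$\sum_{t=1}^T\Big(\max_j\beta_t(j)-1\Big).$$

Independence numbers ignore edge directions and self-loops. For a sequence fixed in advance, the regret is

$$\mathbf{Reg}(T)=\max_{j}\ \mathbb E\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(j)\big).$$

Our goal is to determine $R(K,T,\alpha,B)$, the minimax regret under downstream feedback when all independence numbers are at most $\alpha$ and the total branching is at most the integer $B\ge0$. Throughout, $c$ and $C$ denote positive universal constants.

## 4 Learning from Unlocked Arms without the Graph

We first express deduction in this model (Section 4.1). We then design an estimator (Section 4.2), bound its bias (Section 4.3), and combine it with a regret minimizer (Section 4.4). The upper bounds do not require transitivity.

### 4.1 Deduction as a Transitive Graph

Suppose each arm returns a known function of an unknown outcome, and this signal determines the arm's loss. Let $S_i$ be the set of outcomes consistent with the signal of arm $i$. The signal of $i$ determines that of $j$ exactly when $S_i\subseteq S_j$. This relation is transitive. The learner also knows $S_j$ for every unlocked $j$, so it receives downstream feedback automatically.

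In pricing, the accepted prices form one chain and the rejected prices form another, so $\alpha\le2$ and $B=0$. In the problem of Yang et al. (2026), the covering thresholds unlock everything and the other thresholds form a chain below them, so $\alpha=1$.

The case $\alpha=1$ reduces to known results. An arm that is unreachable from $I_t$ is adjacent to every unlocked arm $j$, and the edge must point to $j$. Hence $O_t(j)$ is known, and the algorithm of Alon et al. (2015) has regret $O(\sqrt T\ln(KT))$. For $\alpha\ge2$, an unseen arm may or may not observe $j$, so the observation probability is unknown.

### 4.2 Design of the Loss Estimator

Fix $n\ge1$ and let $F(x)=\min\{1,nx\}$. Let $p_t$ be the sampling distribution, assumed to have full support. For $i\in O_t(j)$, define

$$u=p_t\{k\in O_t(j):k\prec_t i\},\qquad v=p_t\{k\in O_t(j):k\preceq_t i\},\qquad W_t(i,j)=\frac{F(v)-F(u)}{v-u}.\tag{1}$$

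Note that $v-u\ge p_t(i)>0$. Both masses involve only arms reachable from $i$, so the learner can compute

$$\hat\ell_t(j)=\mathbb 1\{j\in N_t(I_t)\}\,W_t(I_t,j)\,\ell_t(j).\tag{2}$$

The estimator uses only the observers in a window of mass $1/n$ directly above $j$. It discards the more distant observers, whose total mass is unknown.

### 4.3 From Graph Structure to Bias Bounds

Let $q_t(j)=p_t(O_t(j))$ and $\mu_t(j)=\sum_{i\in O_t(j)}p_t(i)W_t(i,j)$. The conditional mean of $\hat\ell_t(j)$ is $\mu_t(j)\ell_t(j)$. The next lemma shows that branching controls the overweighting of each arm, while the independence number controls the average underweighting. It is proved in Appendix B.

**Lemma 1.** *If $G_t$ has independence number at most $\alpha$, then:*

1. *$0\le W_t(i,j)\le\min\{n,1/p_t(j)\}$ for all $j$ and $i\in O_t(j)$.*
2. *$F(q_t(j))\le\mu_t(j)\le\beta_t(j)$ for all $j$.*
3. *$\sum_jp_t(j)\big(1-F(q_t(j))\big)\le\alpha/n$.*

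### 4.4 Tailoring Follow-the-Regularized-Leader to Hidden Graphs

Write $\Lambda_n=\ln(eK/n)$.

**Algorithm 1: `Window-Unlock`**, with input $n\in[1,K]$.

1. Set $\gamma=1/(2\Lambda_n)$, $\lambda=\min\{1,2\sqrt{n\Lambda_n/T}\}$ and $\eta=2\lambda n^{\gamma-1}$.
2. In round $t$, let $p_t$ minimize $\eta\sum_{s<t}\langle p,\hat\ell_s\rangle-\frac1{\gamma(1-\gamma)}\sum_jp(j)^{1-\gamma}$ over the simplex.
3. Play $I_t\sim p_t$ and form $\hat\ell_t$ by Eq. 2.

**Theorem 1.** *Suppose all independence numbers are at most $\alpha$, and let $B_j=\sum_t(\beta_t(j)-1)$. Under downstream feedback, for every fixed sequence and every arm $j$, `Window-Unlock` satisfies*

$$\mathbb E\sum_{t}\big(\ell_t(I_t)-\ell_t(j)\big)\le4\sqrt{nT\Lambda_n}+\frac{\alpha T}n+B_j.$$

*Against an adaptive adversary, with probability at least $1-\delta$, simultaneously for all $j$,*

$$\sum_{t}\big(\ell_t(I_t)-\ell_t(j)\big)\le4\sqrt{nT\Lambda_n}+\frac{\alpha T}n+2B_j+6\sqrt{nT\ln\tfrac{K+2}\delta}.$$

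See Appendix C for the proof. The algorithm does not need to know the branching, and it pays only for the branching above the comparator.

The arms may also be policies. Suppose the learner sees a context, picks one of $m$ items and a real threshold, and learns whether the item's hidden value exceeds that threshold. Let the loss be any known $[0,1]$-valued function of the context, the choice and the answer. Any $K$ policies then form a transitive graph with $\alpha\le2m$ and $B=0$. Tuning $n$ as in Appendix F gives regret $O((mT^2\ln K)^{1/3})$, without continuity or monotonicity of the loss.

## 5 Minimax Rates

### 5.1 Downstream Feedback

Both sources of bias in Lemma 1 correspond to real obstacles. Below, a *chain* is a totally ordered set of arms in which each arm unlocks itself and those below it.

**Lemma 2.** *Let $\alpha\ge2$ and let $n$ be an integer with $16\le n\le K$. Every learner has regret at least $c\min\{T,\ \alpha T/n,\ \sqrt{nT\Lambda_n}\}$ on some sequence whose graphs are disjoint unions of at most $\alpha$ chains.*

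**Lemma 3.** *Every learner has regret at least $c\min\{T,\sqrt{KT},B\}$ on some sequence of transitive graphs with independence numbers at most $2$ and total branching at most $B$.*

Lemma 2 hides the best arm's advantage in the rounds when it is near the top of its chain (Appendix D). Lemma 3 uses the fact that an arm at a fork is seen from two branches, while an arm at a tip is seen from none. By mixing these placements, the adversary lowers one arm's mean loss without changing the law of any other arm's feedback (Appendix E).

Define

$$\kappa=\frac K{(\alpha^2T)^{1/3}},\qquad\Lambda=\ln(e+\kappa),\qquad\rho=(\alpha T^2\Lambda)^{1/3}.\tag{3}$$

**Theorem 2.** *For all $2\le\alpha\le K$, $T\ge1$ and $B\ge0$,*

$$c\min\{T,\sqrt{KT},\rho+B\}\le R(K,T,\alpha,B)\le C\min\{T,\sqrt{KT},\rho+B\}.$$

*The same bounds hold when all graphs are required to be transitive.*

See Appendix F for the proof. Without branching, the dependence on $K$ is at most logarithmic. On the other hand, about $\sqrt{KT}$ rounds with a single fork remove all benefit from side observations, even if every other graph is one chain.

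### 5.2 Set Feedback

The edges among the unlocked arms are essential to Theorem 2. Without them, a different set of rates appears.

**Theorem 3.** *Under set feedback:*

1. *If each graph is an arbitrary single chain, the minimax regret lies between $cA$ and $CA\ln(KT)$, where $A=\min\{K^{1/4}\sqrt T,\ T^{2/3}\}$.*
2. *If each graph is a disjoint union of at most two chains, the minimax regret is $\Theta(\min\{T,\sqrt{KT}\})$.*
3. *The rate in part 2 also holds for transitive graphs with $\alpha=1$, where arms may unlock each other.*

See Appendix G for the proof. Part 3 strengthens the lower bound of Cohen et al. (2016) from $\alpha\le9$ and $T\ge K^2$ to $\alpha=1$ and all $T$.

### 5.3 Classification by Shape

A *shape* is a finite partial order $Q$. Its *width* $\alpha$ is the size of its largest antichain, and we assume $\alpha\le K$. A graph has shape $Q$ if it arises by replacing each element of $Q$ with a possibly empty chain of arms, with each arm unlocking itself and everything below it. A *fork* is an element that lies below two incomparable elements.

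**Corollary 1.** *If the adversary may choose any graph of shape $Q$ in each round, the minimax regret is given by Table 1.*

*Proof.* Chains are covered by Section 4.1, Fact 4 in Appendix A, and Theorem 3(1). If $Q$ has no fork and $\alpha\ge2$, then $B=0$. Disjoint unions of at most $\alpha$ chains have shape $Q$, so the proof of Theorem 2 applies. If $Q$ has a fork, the graphs in Appendix E have shape $Q$, and we use Lemma 3 with $B=T$. Finally, Theorem 3(2) applies to every shape that is not a chain. ∎

## 6 Conclusion

We determined the minimax regret for hidden feedback graphs that arise from deduction. The independence number alone does not bound it independently of $K$, but together with the branching it does so up to a logarithmic factor. Two limitations remain. The rates for a single chain are determined only up to logarithmic factors. Also, choosing between `Window-Unlock` and a bandit algorithm in Theorem 2 uses knowledge of $B$.

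## A Preliminary

### A.1 Known Results

**Fact 1** (Tsallis regularization; see Eldowa et al., 2023). For $\gamma\in(0,1/2]$, $\eta>0$ and any nonnegative vectors $\hat\ell_t$, the iterates in step 2 of Algorithm 1 have full support and satisfy, for every $j$,

$$\sum_t\big(\langle p_t,\hat\ell_t\rangle-\hat\ell_t(j)\big)\le\frac{2K^\gamma}{\gamma\eta}+\frac\eta2\sum_t\sum_kp_t(k)^{1+\gamma}\hat\ell_t(k)^2 .$$

**Fact 2** (exponential weights; see Auer et al., 2002). For nonnegative $\hat\ell_t$, exponential weights with rate $\eta$ bounds the same left side by $\eta^{-1}\ln K+\frac\eta2\sum_t\langle p_t,\hat\ell_t^{\,2}\rangle$.

**Fact 3** (Motzkin & Straus, 1965). If an undirected graph has adjacency matrix $M$ and independence number at most $\alpha$, then $x^\top(M+I)x\ge\|x\|_1^2/\alpha$ for all $x\ge0$.

**Fact 4.** Bandit feedback admits regret $C\sqrt{KT}$ (Audibert & Bubeck, 2009). With two arms and full information, the minimax regret is at least $c\sqrt T$ (Cesa-Bianchi & Lugosi, 2006).

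### A.2 A Testing Lemma

The following is the standard argument of Auer et al. (2002).

**Lemma 4.** *Let $P_0,\dots,P_K$ be laws of a pair $(G,\ell)$. Suppose that, for each $j\ge1$:*

- *Under $P_j$, arm $j$ has mean loss $\frac12-\Delta$ and all other arms have mean loss $\frac12$.*
- *The feedback laws of arm $i$ satisfy $\mathrm{KL}(P_0\|P_j)\le d_1$ if $i=j$, and $\mathrm{KL}(P_0\|P_j)\le d_0$ otherwise.*

*Assume $T(d_0+d_1/K)\le1/8$. Draw $J$ uniformly from $[K]$ and draw the rounds i.i.d. from $P_J$. Then $\Pr(I_t\ne J)\ge1/4$ for every learner and every $t$. In particular, some sequence forces regret at least $\Delta T/4$.*

*Proof.* Let $T_j$ count the plays of $j$. By the chain rule, the divergence between the histories under $P_0$ and $P_j$ is at most $d_0T+d_1\mathbb E_0T_j$. Its average over $j$ is at most $1/8$. Pinsker's and Jensen's inequalities give $\Pr(I_t=J)\le1/K+1/4\le3/4$. ∎

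## B Proof of Lemma 1

We drop the index $t$.

**Part 1.** The function $F$ is nondecreasing and $n$-Lipschitz, so $0\le W\le n$. It is concave with $F(0)=0$, so $W\le F(v)/v\le1/v$. Since $j\in O(j)$ and $j\preceq i$, we have $v\ge p(j)$.

**Part 2.** Partition $O(j)$ into classes of mutually reachable arms. All arms of a class $D$ have the same values $u_D,v_D$ in Eq. 1, and $v_D-u_D=p(D)$. Hence

$$\mu(j)=\sum_D\big(F(v_D)-F(u_D)\big)=n\sum_D\big|[u_D,v_D)\cap[0,1/n)\big|.$$

If $D\prec D'$, then $v_D\le u_{D'}$. Classes whose intervals share a point are therefore pairwise incomparable. Each point is covered at most $\beta(j)$ times, so $\mu(j)\le\beta(j)$.

For the lower bound, list the classes in an order extending $\prec$. Let $s_D$ be the total mass of the classes before $D$. Then $u_D\le s_D$, and concavity gives

$$F(u_D+p(D))-F(u_D)\ge F(s_D+p(D))-F(s_D).$$

The right sides sum to $F(q(j))$.

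**Part 3.** Let $S_x=\{j:q(j)\le x\}$. Every adjacent pair has an edge in at least one direction, so Fact 3 applied to $p$ restricted to $S_x$ gives

$$\frac{p(S_x)^2}\alpha\le2\sum_{j\in S_x}p(j)q(j)\le2x\,p(S_x).$$

Thus $p(S_x)\le2\alpha x$, and

$$\sum_jp(j)\big(1-nq(j)\big)_+=\int_0^1p(S_{y/n})\,dy\le\frac\alpha n.\qquad∎$$

## C Proof of Theorem 1

If $\lambda=1$, both bounds exceed $T$. Assume $\lambda<1$, so that $\lambda T=4n\Lambda_n/\lambda=2\sqrt{nT\Lambda_n}$.

**Step 1: A pathwise inequality.** By Lemma 1(1),

$$\hat\ell_t(k)\le\min\{n,1/p_t(k)\}\le n^{1-\gamma}p_t(k)^{-\gamma}.$$

The last term in Fact 1 is therefore at most $\lambda\sum_t\langle p_t,\hat\ell_t\rangle$. The first term equals $n(K/n)^\gamma/(\gamma\lambda)$, which is at most $4n\Lambda_n/\lambda$ because $(K/n)^\gamma\le\sqrt e$. Hence

$$(1-\lambda)\sum_t\langle p_t,\hat\ell_t\rangle\le\sum_t\hat\ell_t(j)+2\sqrt{nT\Lambda_n}.\tag{4}$$

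**Step 2: Expectation.** Let $\mathbb E_t$ condition on the past and on $(G_t,\ell_t)$. Parts 2 and 3 of Lemma 1 give

$$\mathbb E_t\hat\ell_t(j)\le\ell_t(j)+\beta_t(j)-1,\qquad\mathbb E_t\langle p_t,\hat\ell_t\rangle\ge\langle p_t,\ell_t\rangle-\alpha/n.\tag{5}$$

Let $\bar L=\sum_t\langle p_t,\ell_t\rangle\le T$. Taking expectations in Eq. 4 and using $\lambda\bar L\le2\sqrt{nT\Lambda_n}$ proves the first claim.

**Step 3: Concentration.** Let $z=\sqrt{nT\ln((K+2)/\delta)}$ and $\nu=z/T$. We may assume $\nu\le1$, since otherwise the claim is trivial. For adapted $X_t\in[0,n]$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives

$$\mathbb E_te^{\pm\nu X_t/n}\le\exp\big((\pm\nu+\nu^2)\,\mathbb E_tX_t/n\big).$$

Apply Markov's inequality to the resulting supermartingales. Each of the bounds

$$\sum_tX_t\le(1+\nu)\sum_t\mathbb E_tX_t+z,\qquad\sum_tX_t\ge(1-\nu)\sum_t\mathbb E_tX_t-z$$

fails with probability at most $\delta/(K+2)$. Use the first for $\ell_t(I_t)$ and for each $\hat\ell_t(j)$, and the second for $\langle p_t,\hat\ell_t\rangle$. By Eq. 5, with probability at least $1-\delta$,

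$$\sum_t\ell_t(I_t)\le\bar L+2z,\qquad\sum_t\hat\ell_t(j)\le\sum_t\ell_t(j)+2B_j+2z,\qquad\sum_t\langle p_t,\hat\ell_t\rangle\ge\bar L-\frac{\alpha T}n-2z.$$

Substituting these into Eq. 4 proves the second claim. ∎

## D Proof of Lemma 2

We embed a grouped bandit problem, of the kind studied by Chen et al. (2023), into the pricing graph.

**Step 1: The instance.** Split the arms into $n$ blocks of size at least $M=\lfloor K/n\rfloor$. Arrange the arms on $m=\lfloor\alpha/2\rfloor$ lines. Each line holds at most $L=\lceil n/m\rceil$ consecutive blocks, numbered from the left.

In each round, draw $V$ uniformly from $[2L]$. An arm in a block numbered at most $V$ unlocks itself and the arms to its left on its line. Every other arm unlocks itself and the arms to its right. The graph is a disjoint union of at most $2m\le\alpha$ chains. We also reveal all losses in the played block, which can only help the learner.

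Under $P_0$, the losses are independent fair coins, independent of $V$. Let

$$\Delta=\min\Big\{\frac1{4L},\ \frac18\sqrt{\frac{n\ln(1+M/4)}T}\Big\}.$$

For an arm $j$ in a block numbered $l$, the law $P_j$ differs only in that $\ell(j)$ has mean $\frac12-2L\Delta$ when $V=l$. The overall mean of $\ell(j)$ is $\frac12-\Delta$.

**Step 2: Likelihood ratios.** A block numbered $l'\ne l$ on the same line sees $\ell(j)$ only if $l<l'\le V$ or $V<l'<l$. In both cases $V\ne l$. Other lines never see $\ell(j)$. Thus plays outside the block of $j$ have the same feedback law under $P_0$ and $P_j$.

A play inside that block has likelihood ratio $1+\xi_j$, where

$$\xi_j=\frac{2\Delta}{\Pr(V\ge l)}\,(1-2\ell(j))\,\mathbb 1\{V\ge l\}.$$

We have $\mathbb E_0\xi_j=0$, and $\mathbb E_0\xi_j\xi_{j'}=0$ for distinct arms of the block. Also $\mathbb E_0\xi_j^2\le8\Delta^2$, because $\Pr(V\ge l)\ge1/2$.

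**Step 3: A second-moment bound.** Let $\tau=\lfloor8T/n\rfloor\le T/2$, and let $E_D$ be the event that block $D$ is played more than $\tau$ times. At most $n/8$ blocks can satisfy this in one run, so the average of $P_0(E_D)$ over blocks is at most $1/8$.

Fix $D$. Stop the history just before the feedback from the $(\tau+1)$-th play of $D$, or at the end of the game. This history determines $E_D$. Let $Z_j$ be its likelihood ratio under $P_j$ relative to $P_0$, for $j\in D$. Step 2 and optional stopping give

$$\mathbb E_0Z_jZ_{j'}=1\quad(j\ne j'),\qquad\mathbb E_0Z_j^2\le(1+8\Delta^2)^\tau\le1+M/4.$$

The average of $Z_j$ over $j\in D$ therefore has variance at most $1/4$. The corresponding mixture of stopped histories is within total variation $1/4$ of its law under $P_0$.

**Step 4: The regret.** Choose a uniform block and a uniform arm in it as the special arm. With probability at least $5/8$, that block is played at most $T/2$ times. The expected regret is thus at least $5\Delta T/16$. Finally, $L\le1+3n/\alpha$ and

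$$\ln(1+M/4)\ge\ln\Big(1+\frac K{8n}\Big)\ge\frac18\ln\Big(1+\frac Kn\Big)\ge\frac{\Lambda_n}{16}.\qquad∎$$

## E Proof of Lemma 3

Assume $B\ge1$, since otherwise there is nothing to prove.

**Step 1: Random trees.** For $u,v\in(0,1]$ with $u+v\ge1$, let $Y(u,v)$ be a rooted metric tree with a trunk of height $u+v-1$ and two branches ending at heights $u$ and $v$. Its total length is $1$. Place the arms at distinct points, and let each arm unlock the arms on its path to the root. This graph is transitive, with independence number at most $2$ and $\beta(j)\le2$ for all $j$.

Write $[x]$ for the function $h\mapsto\mathbb 1\{0<h<x\}$. The *profile* of the tree counts its points at each height. Almost everywhere, it equals $[u]+[v]-[u+v-1]$.

Under the law $H_0$, the pair $(u,v)$ is uniform on its triangle, where it has density $2$. The arms are independent uniform points of the tree, and the losses are independent fair coins.

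**Step 2: Changing one arm.** A *configuration* consists of the tree, the position of arm $j$, and $\ell(j)$. Let

$$\Omega=\{(a,b,r):a,b,r>0,\ a+2b+r<1\},\qquad s=1-a-b.$$

The set $\Omega$ has volume $1/12$, and $r<b+r<s$ on it. Each point of $\Omega$ defines four configurations, all with $j$ at height $s$.

| | Tree | Fork height | Position of $j$ | $\ell(j)$ | Heights of points above $j$ |
|---|---|---|---|---|---|
| 1 | $Y(1-b,\ b+r)$ | $r$ | first branch | 1 | $(s,1-b)$ |
| 2 | $Y(1-s+r,\ 1-a)$ | $b+r$ | second branch | 1 | $(s,1-a)$ |
| 3 | $Y(1-b,\ 1-a)$ | $s$ | at the fork | 1 | $(s,1-b)$ and $(s,1-a)$ |
| 4 | $Y(s,\ 1-s+r)$ | $r$ | tip of first branch | 0 | none |

Start from the configuration law of $H_0$. Subtract the images of Lebesgue measure on $\Omega$ under rows 1 and 2, and add its images under rows 3 and 4.

The result is a probability law. Its total mass is unchanged. Rows 1 and 2 concern disjoint events, because $j$ lies on different branches. On each of these events, $H_0$ has density $2\cdot1\cdot\frac12=1$ in the coordinates $(u,v,s)$. The maps

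$$(a,b,r)\mapsto(1-b,\ b+r,\ 1-a-b),\qquad(a,b,r)\mapsto(a+b+r,\ 1-a,\ 1-a-b)$$

are affine with determinant $\pm1$, so the subtraction leaves a nonnegative measure.

Define $H_j$ by drawing a configuration from this law, then placing the other arms independently and uniformly, with fair losses. The mean loss of $j$ is $\frac12-\frac2{12}+\frac1{12}=\frac12-\frac1{12}$.

**Step 3: Other arms see no change.** Fix $i\ne j$. Let $Z$ record the height $h$ of $i$ and, if $i$ unlocks $j$, the height and loss of $j$. Given $Z$, each remaining arm lies below $i$ independently with probability $h$, at a uniform height and with a fair loss. The loss of $i$ is also fair. Thus the law of $Z$ determines the law of the feedback.

The part of this law in which $j$ is unlocked is unchanged. Indeed, the last column of row 3 is the sum of those of rows 1 and 2, with the same $s$ and the same loss, while row 4 contributes nothing.

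The marginal law of $h$ is also unchanged. The profiles in rows 1 and 2 sum to

$$[1-a]+[1-b]+[1-s+r]-[r],$$

and so do those in rows 3 and 4. By subtraction, the part of the law in which $j$ is not unlocked is unchanged as well. Hence arm $i$ has exactly the same feedback law under $H_0$ and $H_j$.

**Step 4: The special arm sees little change.** Let $H_{\rm path}$ place all arms uniformly on the single path $Y(1,1)$, with fair losses. For $j=0,\dots,K$, set

$$P_j=(1-\varepsilon)H_{\rm path}+\varepsilon H_j,\qquad\varepsilon=\min\Big\{\frac12,\ \frac12\sqrt{\frac KT},\ \frac B{8T}\Big\}.$$

The feedback law of arm $j$ is determined by the joint law of its height and loss. Under $P_j$, this pair has density at least $1/4$ on $(0,1)\times\{0,1\}$.

Relative to $P_0$, density $\varepsilon f(s)$ has moved from $(s,1)$ to $(s,0)$, where $f(s)$ is the area of $\{(b,r):b,r>0,\ b<1-s,\ b+r<s\}$. We have $f\le1/2$ and $\int f=1/12$. Bounding KL divergence by $\chi^2$ divergence, we may take

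$$d_1=2\cdot4\int(\varepsilon f)^2\le\varepsilon^2/3.$$

Lemma 4 therefore applies with $d_0=0$ and $\Delta=\varepsilon/12$.

**Step 5: Enforcing the budget.** Once $B$ rounds have used $H_J$, draw every later round from $H_{\rm path}$. The total branching is then at most $B$. Couple this process with the i.i.d. process until the switch. By Markov's inequality, the switch occurs with probability at most $\varepsilon T/B\le1/8$. After it, all arms have the same mean loss. The expected regret against $J$ is therefore at least

$$\frac\varepsilon{12}\,T\Big(\frac14-\frac18\Big)\ge\frac1{768}\min\{T,\sqrt{KT},B\}.\qquad∎$$

## F Proof of Theorem 2

Let $n_0=\alpha T/\rho=(\alpha^2T/\Lambda)^{1/3}$. If $\kappa\ge1$, then $n_0\le K$ and

$$\Lambda_{n_0}=1+\ln\kappa+\tfrac13\ln\Lambda\in[\Lambda/2,\ 3\Lambda].$$

Since $n_0T\Lambda=\rho^2$, it follows that

$$\rho/\sqrt2\le\sqrt{n_0T\Lambda_{n_0}}\le\sqrt3\,\rho.\tag{6}$$

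If $\kappa<1$, then both $\rho$ and $\alpha T/K$ are at least $\sqrt{KT}$.

**Upper bound.** Fact 4 gives $C\min\{T,\sqrt{KT}\}$, which suffices if $\kappa<1$ or $\rho\ge T$. Otherwise $n_0\in[1,K]$, and Theorem 1 with Eq. 6 gives $(4\sqrt3+1)\rho+B$.

**Lower bound.** We have $\min\{x,\rho+B\}\le\min\{x,\rho\}+\min\{x,B\}$. By Lemma 3, it therefore remains to prove the bound $c\min\{T,\sqrt{KT},\rho\}$ using disjoint chains.

- If $K<16$, use the full-information bound in Fact 4 on a fixed chain.
- If $K\ge16$ and $\kappa<1$, use Lemma 2 with $n=K$.
- If $K\ge16$ and $\kappa\ge1$, use Lemma 2 with $n=\max\{16,\lceil n_0\rceil\}$. The function $x\ln(eK/x)$ increases on $(0,K]$, so Eq. 6 gives $\sqrt{nT\Lambda_n}\ge\rho/\sqrt2$. Also $\alpha T/n\ge\min\{T,\rho\}/16$.

All these instances are transitive. ∎

## G Proof of Theorem 3

### G.1 Upper Bounds

Fact 4 gives the upper bounds in parts 2 and 3. For part 1, we run exponential weights on estimates of the form in Eq. 2, with new weights $W$. Suppose that in every round

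$$\mathbb E_t\hat\ell_t\le\ell_t,\qquad\langle p_t,\ell_t-\mathbb E_t\hat\ell_t\rangle\le\zeta,\qquad\mathbb E_t\langle p_t,\hat\ell_t^{\,2}\rangle\le\sigma.$$

Then Fact 2 gives regret at most $\sqrt{2\sigma T\ln K}+\zeta T$. We drop the index $t$.

**The $T^{2/3}$ bound.** In a chain, the arms above $i$ are exactly those outside $N(i)$. Let $u$ be their mass, and set

$$W(i,j)=\frac{F(u+p(i))-F(u)}{p(i)}\le n.$$

The sum $\sum_{i\in O(j)}p(i)W(i,j)$ telescopes to $F(q(j))$. By Lemma 1(3), we may take $\zeta=1/n$ and $\sigma=n$. Choose $n=T^{1/3}$.

**The $K^{1/4}\sqrt T$ bound.** Let $S=\lceil\log_2(KT)\rceil$. Group the arms into buckets by $p(j)\in(2^{-k},2^{1-k}]$, for $k\in[S]$. Give the remaining arms estimate zero. Their total mass is at most $\zeta=1/T$.

For a nonempty bucket with $M$ arms, let $H=\lceil\sqrt M\rceil$. Let $r(i)$ count the arms of this bucket above $i$, which is known when $i$ is played. Use weight zero across buckets. Within the bucket, use

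$$W(i,j)=\frac{\mathbb 1\{r(i)<H\}}{H\,p(i)}\quad(i\ne j),\qquad W(j,j)=\frac{(1-r(j)/H)_+}{p(j)}.$$

These estimates are unbiased, because

$$\sum_{i\in O(j)}p(i)W(i,j)=\frac{\min\{r(j),H\}}H+\Big(1-\frac{r(j)}H\Big)_+=1.$$

Since $p(j)\le2p(i)$ within a bucket, the bucket contributes at most $2M/H+H\le4\sqrt M$ to the second moment. By the Cauchy–Schwarz inequality, we may take $\sigma=4\sqrt{KS}$. The better of the two algorithms gives the stated bound.

### G.2 Lower Bounds

We apply Lemma 4. In each construction, the graph has the same law under every $P_j$. Given the graph and the variables that generate it, the losses are independent coins. They are all fair except for $\ell(j)$ under $P_j$. We use

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12-x)\big)\le4x^2\qquad\text{for }|x|\le\tfrac14.$$

**Part 1.** Order the arms by independent uniform heights in $(0,1)$. Under $P_j$, lower the mean of $\ell(j)$ by $\theta$ when the height of $j$ exceeds $1-w$. Then $\Delta=\theta w$, and we may take $d_1=4\theta^2w$.

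Another arm sees a change only if its own height $h$ exceeds $1-w$. Given $h$ and that it unlocks $j$, the change in the mean is $\theta(h-1+w)/h\le\theta w$. Hence we may take $d_0=4\theta^2w^3$.

Choose $w=\max\{K^{-1/2},T^{-1/3}\}$ and $\theta=1/(8\sqrt{Tw^3})\le1/8$. Then $T(d_0+d_1/K)\le8T\theta^2w^3=1/8$. The regret is at least $\sqrt{T/w}/32=A/32$.

**Part 2.** Draw $U$ uniformly from $(0,1)$, and place the arms independently and uniformly on two disjoint paths of lengths $U$ and $1-U$. The height $s$ of $j$ and the length $u$ of its path have joint density $2$ on $\{0<s<u<1\}$.

Let $J_1,J_2,J_3$ be the consecutive thirds of $(0,1)$. Under $P_j$, give $\ell(j)$ mean $\frac12-\theta\varphi(s,u)$, where

$$\varphi=\mathbb 1_{J_1\times J_2}+\mathbb 1_{J_2\times J_3}-\mathbb 1_{J_1\times J_3},\qquad\theta=\min\Big\{\frac14,\sqrt{\frac K{32T}}\Big\}.$$

Then $\Delta=2\theta/9$, and we may take $d_1=4\theta^2$.

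The feedback law of another arm is determined by the joint law of its height $h$, whether it unlocks $j$, and the loss of $j$ if so. This density changes by $\pm2\theta\iint_{s<h<u}\varphi$. The integral is zero, as follows by integrating

$$\mathbb 1\{x<h<y\}+\mathbb 1\{y<h<z\}=\mathbb 1\{x<h<z\}$$

over $(x,y,z)\in J_1\times J_2\times J_3$, where it holds almost everywhere. Thus $d_0=0$, and the regret is at least $\theta T/18$.

**Part 3.** Draw $X$ uniformly from $\{\frac12,1\}$, and call each arm *high* independently with probability $X$. High arms unlock everything, and the other arms unlock one another. This graph is transitive with $\alpha=1$.

Under $P_j$, if $j$ is high, give its loss mean $\frac12-\theta\varphi(X)$. Here $\varphi(\frac12)=1$, $\varphi(1)=-\frac14$, and $\theta$ is as in part 2. Then $\Delta=\theta\,\mathbb E[X\varphi(X)]=\theta/8$, and we may take $d_1=4\theta^2$.

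An arm $i\ne j$ that is not high sees only fair losses. If it is high, it sees all losses but nothing else about the graph. The probability that $i$ is high and $\ell(j)=1$ changes by $-\theta\,\mathbb E[X^2\varphi(X)]=0$. Thus $d_0=0$, and the regret is at least $\theta T/32$. ∎
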